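# A Short Proof of Replication-Proofness for Hierarchical UCB, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Lee and Ok introduced Hierarchical UCB (H-UCB) for bandits in which agents may register copies of their arms. Their main theorem states that H-UCB is replication-proof. We show that the statement is false as printed, already for three agents, because the bonus used to select an agent depends on the current round. It becomes true when $\ln t$ in that bonus is replaced by $\ln T$. We prove the corrected theorem for all their utilities and discount sequences by examining a single moment of the run, without induction. We also derive their regret bounds for H-UCB and its robust variant RH-UCB, at full strength and with or without the correction, from one deterministic inequality and Hoeffding's bound.

## 1 Introduction

A bandit algorithm spends some exploration on every arm. If the owners of the arms share in the rewards, they can attract more of it by registering copies. Shin, Lee and Ok [1] proposed a natural defence: select an agent by one UCB rule, and then one of that agent's arms by another. Their main claim is that registering only one's best arm is then a dominant strategy.

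We look for the simplest reason for this claim. Our contributions are as follows.

- **(a)** The claim cannot be proved as printed. Theorems 2 and 4 of [1] fail for three agents (Theorem 1). For RH-UCB, our example uses a large subsampling parameter.
- **(b)** Both theorems hold, with a proof of a few lines, once the agent-level bonus is evaluated at the horizon. For two agents no change is needed (Theorem 2).
- **(c)** The regret bounds in Theorems 3, 5 and 6 of [1] hold for both the printed and the corrected algorithms. We give short proofs of sharper bounds (Theorems 3 and 4).

Section 2 sets up the model, and Section 3 states the negative result. Section 4 states the positive results, which are proved in Appendices B and C. The counterexample is in Appendix D, and no positive result depends on it.

### 1.1 Related Work

We first discuss monotonicity of UCB. The proof in [1] is an induction on stochastic orderings of selection indicators. It adds these orderings across rounds, which is not valid for dependent variables.

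The arguments closest to ours fix a reward sequence for each arm and compare two runs. Babaioff, Kleinberg and Slivkins [2] prove monotonicity in bids for a horizon-based UCB1, using induction and independence of irrelevant alternatives. Feng, Parkes and Xu [3, Lemma B.3] use induction to compare ways of inflating rewards. Esmaeili, Shin and Slivkins [4, Theorem B.11] argue that the rivals' pulls in one run form a subsequence of those in the other.

We take the coupling and the horizon-based bonus from this line of work. We replace the round-by-round comparison by one look at the agent's lowest index. That the running minimum governs an index policy is an idea we know from Weber's proof of the Gittins index theorem [5]. The two-agent argument is folklore; a recent instance is [6, Lemma 4.2].

Shin, Esmaeili and Hajiaghayi [7] show that H-UCB is not replication-proof when agents have only a prior on their own means. Our counterexample is in the original model, where agents know their means.

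On the regret side, [8, 9] run UCB over base bandit algorithms. Like Cutkosky, Das and Purohit [9], we need a guarantee only for the best base learner. The other ingredients are standard: optimism [10], and a self-bounding step as in [11].

## 2 System model

There are $n$ agents. Agent $i$ owns a finite set $\mathcal O_i$ of Bernoulli arms with means $\mu(a)$. Its best arm is $a_i^\star$, with mean $\mu_i^\star$. Before play begins, it registers a nonempty collection $\mathcal S_i$ of copies of its arms. In each round $t\le T$, the principal plays a registered arm $A_t$ and observes its reward $R_t$.

### 2.1 Strategic Agent

As in the appendix of [1], the utility of agent $i$ under a profile $\mathcal S$ is
$$u_i(\mathcal S)=\mathbb E\Big[U\Big(\sum_{t\le T}\gamma_tR_t\mathbf 1[A_t\in\mathcal S_i]\Big)\Big],$$
where $U$ is nondecreasing and $\gamma_1\ge\dots\ge\gamma_T\ge0$. The *plain utility* has $U(x)=x$ and $\gamma_t=1$.

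**Definition 1 (Dominant strategy).** A strategy of agent $i$ is dominant if it maximizes $u_i$ against every choice $\mathcal S_{-i}$ of the other agents.

### 2.2 Principal's objective

Put $\mu^\star=\max_i\mu_i^\star$, $\Delta_i=\mu^\star-\mu_i^\star$ and $\Delta(a)=\mu^\star-\mu(a)$. An agent or arm with zero gap is called optimal. The principal minimizes
$$\mathrm{Regret}=\mathbb E\sum_{t\le T}\Delta(A_t)=\mathbb E\sum_{t\le T}(\mu^\star-R_t).$$

## 3 Preliminary

### 3.1 The algorithms

Let $N(i)$ and $R(i)$ be the current selection count and average reward of agent $i$. Let $n(a)$ and $r(a)$ be those of arm $a$. Round $t$ has two phases.

- **Phase 1.** Select an agent $i$ with the largest index $R(i)+\sqrt{f(t)/N(i)}$.
- **Phase 2.** Play an arm $a\in\mathcal B_i$ with the largest index $r(a)+\sqrt{2\ln N(i)/n(a)}$.

Untried agents and arms have index $+\infty$. H-UCB uses $f(t)=2\ln t$ and $\mathcal B_i=\mathcal S_i$. RH-UCB uses $f(t)=\sqrt t\ln t$, and draws $\mathcal B_i$ once, uniformly among subsets of $\mathcal S_i$ of size $\min\{|\mathcal S_i|,K\}$. Here $K=\lceil L\ln T\rceil$ for a parameter $L>0$.

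These are the algorithms of [1], and we say that they use the *running clock*. The *frozen clock* replaces $f(t)$ by $f(T)$ in Phase 1 and changes nothing else.

The pseudocode in [1] leaves ties unspecified. We break ties between agents by a fixed order, and ties between arms uniformly at random. A remark in Appendix C.1 covers uniform ties between agents.

### 3.2 Replication-proofness and the running clock

**Definition 2 (Replication-proofness).** An algorithm is replication-proof if, in every instance, each agent has a dominant strategy that contains no arm twice.

**Theorem 1.** *Under H-UCB with the running clock, there are three-agent instances with arbitrarily large $T$ in which one agent has no dominant strategy for the plain utility. Against suitable rivals, registering the worse of its two arms earns $\Omega(T/\ln T)$ more than registering the better one. The same holds for RH-UCB when $L\ln T\ge T/4$.*

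With the running clock, two waiting rivals can exchange ranks merely because time passes. By giving up the lead earlier, an agent can change which of them takes over. The frozen clock removes this possibility.

## 4 Main result

### 4.1 Hierarchical UCB

**Theorem 2.** *Suppose that the clock is frozen, or that $n\le2$. Under H-UCB and under RH-UCB, the strategy $\{a_i^\star\}$ is dominant for every agent $i$ and every $T$, $U$ and $\gamma$. In particular, both algorithms are replication-proof. For the plain utility, in every pure Nash equilibrium each agent $i$ almost surely plays only arms of mean $\mu_i^\star$.*

**Theorem 3.** *Use H-UCB with either clock. If each agent $i$ almost surely plays only arms of mean $\mu_i^\star$, then*
$$\mathrm{Regret}\le\sum_{i:\Delta_i>0}\Big(\frac{2\ln T}{\Delta_i}+6\Big).$$

This covers all profiles identified as equilibria in [1]. For $T\ge3$ the bound is at most $\sum_{i:\Delta_i>0}8\ln T/\Delta_i$, and for $T\le2$ the regret is trivially at most $\sum_i\Delta_i$. Theorem 3 of [1] follows.

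The correction need not require knowledge of $T$. Restart frozen H-UCB on epochs of lengths $T_r=2^{2^r}$, $r\ge1$. The proof of Theorem 2 compares revenues pathwise, so it applies epoch by epoch and $\{a_i^\star\}$ remains dominant. The epochs begun by time $T\ge2$ satisfy $\sum_r\ln T_r\le4\ln T$. The regret at the best-arm profile is therefore at most $\sum_{i:\Delta_i>0}32\ln T/\Delta_i$.

### 4.2 Robust Hierarchical UCB

For agents who replicate anyway, [1] assumes that best arms make up at least a fraction $c$ of each strategy. We need this only for optimal agents.

**Theorem 4.** *Use RH-UCB with either clock, $T\ge3$ and $L\ge1/c$. Suppose that at least a fraction $c$ of the arms registered by each optimal agent are optimal. Then*
$$\mathrm{Regret}\le\sum_{i:\Delta_i>0}\frac{\sqrt T\ln T}{\Delta_i}+\sum_{i:\Delta_i=0}\ \sum_{\substack{a\in\mathcal O_i\\ \Delta(a)>0}}\frac{2K\ln T}{\Delta(a)}+O(nK+K^2\ln^2T),\tag{1}$$
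*and*
$$\mathrm{Regret}\le\sqrt n\,T^{3/4}\sqrt{\ln T}+O(n+K^2\ln^2T).\tag{2}$$
*The implied constants are absolute.*

Since $K\le2L\ln T$, bound (1) implies Theorem 5 of [1] term by term. The corresponding terms there are $4\sqrt T\ln T/\Delta_i^2$, $50L\sqrt T\ln T/\Delta(a)$, and $O(\ln^5T)$ for fixed $n$ and $L$. Bound (2) implies the $O(nc^{-1/2}T^{3/4}\ln T)$ bound for large $T$ in their Theorem 6.

## 5 Conclusion

Replication-proofness of the hierarchy has a simple cause: a rival who loses to an agent's lowest index also loses to any higher one. The argument needs the indices of waiting agents to stay fixed, and without this the theorem can fail. Freezing the agent-level clock restores it and preserves the regret guarantees.

# Appendices

## A Open problems and future directions

Two questions about the running clock remain open here.

**Nash equilibrium.** The rivals in our counterexample replicate. The example refutes dominance, but does not decide whether the best-arm profile is always a Nash equilibrium.

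**Small subsamples.** We do not know whether RH-UCB also fails when $L$ is a small constant.

## B Preliminaries to the analysis

These two lemmas are used only for the regret bounds.

Consider a rule that repeatedly selects, among $q$ options with rewards in $[0,1]$, one with the largest index
$$\text{average reward}+\sqrt{\phi/\text{count}}.$$
Here $\phi\in[0,F]$ may vary with the step, and untried options have index $+\infty$. Both phases have this form. Call the rule *optimistic after $w$ steps* if the largest index is at least $\mu^\star$ in every later step.

After $m$ steps, let $N_j$ be the count of option $j$, and let $b_j$ be the number of those selections made in the first $w$ steps. The *shortfall* $D_j$ is $\mu^\star N_j$ minus the total reward of $j$. At the end of the game, $\mathbb ED_j$ is exactly the regret incurred on $j$.

**Lemma 1.** *If the rule is optimistic after $w$ steps, then $D_j\le b_j+1+\sqrt{FN_j}$. Consequently, for every $d>0$,*
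$$\sum_jD_j\le w+q+\sqrt{qFm},\tag{3}$$
$$2D_j-dN_j\le F/d+2+2b_j.\tag{4}$$

*Proof.* Since $D_j\le N_j$, we may assume $N_j>b_j+1$. Then $j$ was last selected after step $w$, with count $k=N_j-1\ge1$ and an average $\bar r$ satisfying $\bar r+\sqrt{F/k}\ge\mu^\star$. Its shortfall at that point was $k(\mu^\star-\bar r)\le\sqrt{Fk}$, and the last selection adds at most $1$. Cauchy–Schwarz gives (3), and $2\sqrt{FN_j}\le F/d+dN_j$ gives (4). ∎

If every selection of $j$ has expected regret at least $d$, then $d\,\mathbb EN_j\le\mathbb ED_j$. In that case (4) yields
$$\mathbb ED_j\le F/d+2+2\,\mathbb Eb_j.\tag{5}$$

**Lemma 2.** *Let $\bar Y_k$ be the running averages of independent Bernoulli$(\mu^\star)$ variables. Let $W$ be the largest $m\le T$ such that $\bar Y_k+\sqrt{2\ln m/k}<\mu^\star$ for some $1\le k\le m$, with $W=0$ if there is none. Then $\mathbb EW\le2$ and $\mathbb EW^2\le1+\ln T$.*

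*Proof.* Hoeffding's inequality states that $\mathbb P[\bar Y_k<\mu^\star-x]\le e^{-2kx^2}$ for $x\ge0$. A union bound over $k$ gives $\mathbb P[W=m]\le m^{-3}$. Multiply by $m$ or $m^2$ and sum. ∎

## C Proof of main results

### C.1 Proof of Theorem 2

Let the first run use an arbitrary profile $\mathcal S$, and let the second use $(\{a_i^\star\},\mathcal S_{-i})$. We couple them so that, for every $k$, the $k$-th selection of $i$ pays no less and comes no later in the second run. Since $\gamma$ is nonnegative and nonincreasing and $U$ is nondecreasing, this proves dominance.

**It pays no less.** Give each agent $j$ its own seed for subsampling and Phase 2 ties, and independent uniform variables $\xi_{j,1},\xi_{j,2},\dots$ on $[0,1]$. Both runs share them. The $k$-th selection of $j$ pays $\mathbf 1[\xi_{j,k}\le\mu(a)]$, where $a$ is the arm played.

Phase 2 consults only the selected agent's own history. Hence each rival has the same reward sequence in both runs, while the sequence of $i$ is termwise at least as large in the second.

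**It comes no later.** With the frozen clock, an agent's index is determined by its reward sequence and its count. Suppose the first run makes its $k$-th selection of $i$ in round $t$. Among these $k$ selections, take one at which the index of $i$ is lowest, say $\theta$. Let $m_j$ be the count of rival $j$ at that moment. Then $k+\sum_{j\ne i}m_j\le t$, and rival $j$ at count $m_j$ loses to $i$ at index $\theta$.

In the second run, the index of $i$ is at least $\theta$ until its $k$-th selection. Until then, no rival $j$ can get past count $m_j$. That selection therefore occurs by round $k+\sum_{j\ne i}m_j\le t$. This proves dominance for the frozen clock.

**Two agents, running clock.** Whenever the two runs have equal counts for $i$ at the start of a round, they have equal counts for the rival. If the first run then selects $i$, so does the second. Thus the count of $i$ in the first run never overtakes its count in the second. The case $n=1$ is trivial.

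**Equilibria.** Let $N_i\le N_i^\star$ be the final counts of $i$ in the two runs. Suppose that under $\mathcal S$ agent $i$ plays an arm of mean below $\mu_i^\star$ with positive probability. Then the plain utility satisfies
$$u_i(\mathcal S)<\mu_i^\star\,\mathbb EN_i\le\mu_i^\star\,\mathbb EN_i^\star=u_i(\{a_i^\star\},\mathcal S_{-i}),\tag{6}$$
so $\mathcal S$ is not an equilibrium. ∎

**Remark – uniform ties between agents.** For two agents, let the runs share a coin in each round.

For the frozen clock, give each pair (agent, count) an independent unit exponential timer, shared by the runs. It runs while the agent has that count and a maximal index, and its expiry selects the agent. By memorylessness, ties are broken uniformly. Define $m_j$ at the last of the $k$ selections that has index $\theta$. A rival whose index at $m_j$ is below $\theta$ is blocked as before.

Until the $k$-th selection of $i$, the maximal index equals $\theta$ exactly while one of $i$'s timers of index $\theta$ is running. Let these timers have total length $\Theta$ in the first run. Those in the second run are a subset of them.

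A rival with index $\theta$ at count $m_j$ had no smaller index earlier, since it would have been blocked. So in the first run its timers of index $\theta$ ran for the whole time $\Theta$ without taking it past $m_j$. In the second run they have at most that long, so it again does not pass $m_j$.

### C.2 Proof of Theorem 3

We may assume that some agent is suboptimal. Apply Lemma 2 to the reward sequence of an optimal agent. With either clock, Phase 1 is optimistic after $W$ rounds, and $F=2\ln T$. Summing (5) over the suboptimal agents, with $d=\Delta_i$, gives
$$\mathrm{Regret}\le\sum_{i:\Delta_i>0}\Big(\frac{2\ln T}{\Delta_i}+2\Big)+2\,\mathbb EW.$$
The last term is at most $4$. ∎

### C.3 Proof of Theorem 4

The subsample of an optimal agent misses all optimal arms with probability at most $(1-c)^K\le1/T$. These events contribute at most $n$ to the regret. Condition on subsamples for which none occurs.

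Fix an optimal agent, and apply Lemma 2 to the successive rewards of an optimal arm in its subsample. This agent's Phase 2 has at most $K$ options and $F=2\ln T$, and is optimistic after $W+1$ steps. By (3), the agent's shortfall after $m$ selections is at most
$$\min\{m,\ W+1+K+\sqrt{2Km\ln T}\}\le\sqrt{m(W+1+K)}+\sqrt{2Km\ln T}\le\sqrt{Hm},$$
where $H=2(W+1+K)+4K\ln T$. Lemma 2 gives $\mathbb EH^2=O(K^2\ln^2T)$.

The agent's average is therefore at least $\mu^\star-\sqrt{H/m}$. Since $\sqrt t\ln t\ge H$ for $t>H^2$, Phase 1 is optimistic after $\lfloor H^2\rfloor$ rounds, with $F=\sqrt T\ln T$. Applying (3) to Phase 1 and taking expectations proves (2).

For (1), apply (5) to each suboptimal agent with $d=\Delta_i$. Together these agents contribute at most
$$\sum_{i:\Delta_i>0}\frac{\sqrt T\ln T}{\Delta_i}+2n+2\,\mathbb EH^2.$$
Within each optimal agent $i$, apply (5) to each suboptimal arm with $d=\Delta(a)$. These arms contribute at most
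$$\sum_{a\in\mathcal B_i:\ \Delta(a)>0}\frac{2\ln T}{\Delta(a)}+2K+2\,\mathbb E[W+1].$$
Each original arm has at most $K$ copies in $\mathcal B_i$, and (1) follows. ∎

## D The running clock: proof of Theorem 1

We build two rivals whose indices cross near round $14M$, just as each is about to start a streak of successes. Agent 2's streak lasts to the horizon, while agent 3's is short. With its worse arm, agent 1 gives up the lead before the crossing, so agent 3 goes first. Agent 1 is then selected again later, when its bonus is larger.

**The instance.** Let $f$ be either exploration function, let $M$ be a large integer, and put $T=16M$. Define
$$\varepsilon=\sqrt{f(14M)/M},\qquad \beta=M^{-1/5},\qquad \delta=(\ln M)^{-2},\qquad \rho_t=\sqrt{f(t)/f(14M)}.$$
Note that $\varepsilon=o(\beta)$. Put $\nu_j=1-\beta-\varepsilon\alpha_j$, where $\alpha_2=1/2$ and $\alpha_3=1/3$.

Agent 1 owns two arms, whose means are $\nu_1$ with $\alpha_1=1-\delta$ (the better arm) and with $\alpha_1=1+\delta$ (the worse arm). It registers one of them.

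Agents 2 and 3 each own an arm of mean $0$ and an arm of mean $1$. They register $m_2=4M$ and $m_3=M$ copies respectively, of which $\lceil\nu_jm_j\rceil$ have mean $1$. The condition on $L$ ensures that RH-UCB discards none of these.

Write $A\lesssim B$ if $A\le B+O(M^{-\kappa})$ for an absolute $\kappa>0$. Write $A\approx B$ if this holds in both directions. Such errors are $o(\delta)$.

**The clock.** For both choices of $f$ and large $M$,
$$\rho_{4M}\ge0.7,\qquad \rho_{10M}\ge0.91,\qquad \rho_T\le1.04.$$
On $[4M,T]$, the derivative of $\rho_t$ with respect to $t/M$ lies between $\Omega(1/\ln M)$ and $O(1)$. Both $f(t)$ and $t/f(t)$ increase there, so $t/(M\rho_t^2)$ lies between $14$ and $t/M$. Hence, on this interval,
$$\rho_t\lesssim1\ \Longrightarrow\ t/M\lesssim14\rho_t^2,\qquad\quad \rho_t\gtrsim1\ \Longrightarrow\ t/M\gtrsim14\rho_t^2.\tag{7}$$

**The reward sequences.** For $1\le r\le16$ we have $\sqrt{2\ln M}\,(r^{-1/2}-(r+1)^{-1/2})>1$. So Phase 2 always chooses a least-played arm of a rival, and plays that rival's arms in passes. The first pass is in uniformly random order. Every later pass plays the ones before the zeros. After the first pass, the rival's average is therefore at least its fraction of ones, with equality at the end of each pass.

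The rewards of agent 1 are independent, and each rival's first pass is a sample without replacement. In each of these three sequences the mean $\nu$ is at least $1-2\beta$. By exchangeability the averages $\bar Y_N$ form a reverse martingale, and $\operatorname{Var}\bar Y_N\le2\beta/N$. Doob's maximal inequality gives
$$\mathbb P\Big[\max_{N\ge k}|\bar Y_N-\nu|>\frac{\eta}{\sqrt{2k}}\Big]\le\frac{2k\operatorname{Var}\bar Y_k}{\eta^2}\le\frac{4\beta}{\eta^2}.$$
Take $\eta=M^{-1/20}$ and sum over powers of two $k\le T$. Outside an event of probability $O(M^{-1/10}\ln M)$, all three sequences satisfy $|\bar Y_N-\nu|\le\eta/\sqrt N$ throughout. We work outside this event.

At the start of a round $t\ge4$, let $x_j=N(j)/M$. Rescale the index of agent $j$ to $J_j=(\text{index}-1+\beta)/\varepsilon$. Since $f(t)\ge1$ and rounding changes $\nu_j$ by at most $1/M$,
$$J_j=(1+e_j)\frac{\rho_t}{\sqrt{x_j}}-\alpha_j,\qquad e_j\ge-2\eta.\tag{8}$$
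Moreover $e_j\le2\eta$ always for agent 1, and for a rival whenever it has just completed a pass.

Let $s_2$ be the round in which agent 2 is selected with $x_2=4$. Let $s_3$ be the round in which agent 3 is selected with $x_3=9$. Either is $\infty$ if there is no such round.

**Step 1: the counts in round $s_2$.** For $4\le t\le\min\{s_2,T\}$ we have $J_2\ge(1-2\eta)\rho_t/2-1/2$.

In these rounds agent 3 cannot be selected with $x_3=10$. Indeed, we would have $\rho_t\ge0.91$, and then $\rho_t/2-1/2$ exceeds $\rho_t/\sqrt{10}-1/3$ by a positive constant.

Agent 1 can be selected only if $J_1\ge J_2$. After division by $\rho_t$, this gives $x_1\lesssim\Phi(\rho_t)$, where
$$\Phi(\rho)=\Big(\frac12+\frac{\alpha_1-1/2}{\rho}\Big)^{-2}=\frac{\rho^2}{(\alpha_1+(\rho-1)/2)^2}.$$
The function $\Phi$ is increasing, and $\Phi(1.04)\le1.04+o(1)$. Thus $x_1\le1.05$, $x_2\le4$ and $x_3\le10$ throughout these rounds, which forces $s_2<T$.

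In round $s_2$, the inequality $J_1\le J_2$ gives the matching lower bound on $x_1$. So in that round
$$x_1\approx\Phi(\rho_{s_2}).\tag{9}$$
Likewise, $J_3\le J_2$ gives $x_3^{-1/2}\lesssim1/2-1/(6\rho_{s_2})<0.34$. Hence $x_3\ge8.5$ and $s_2\ge12.5M$.

**Step 2: streaks.** Let $j\in\{2,3\}$ with $s_j\le T$. We claim that from round $s_j$, agent $j$ is selected consecutively until the ones of its new pass are exhausted or the game ends.

In round $s_j$ the largest rescaled index is $O(1)$ and $\rho_t\ge0.7$. By (8), every count is $\Omega(M)$. From then on, each bonus changes by $O(\varepsilon/M)$ per round. During this pass the average of agent $j$ stays at most $1-\beta/3$, so each success raises it by $\Omega(\beta/M)$. Since $\varepsilon=o(\beta)$, its lead grows, which proves the claim.

Agent 2 has $(4-o(1))M$ ones in a pass, so its streak reaches the horizon. Therefore (9) describes the final count of agent 1.

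**Step 3: the better arm gives $s_2\le14.1M$.** Let $\alpha_1=1-\delta$, and suppose $s_3<s_2$. In round $s_3$, with $\rho=\rho_{s_3}$,
$$(\rho-1)/2\lesssim J_2\le J_3\approx(\rho-1)/3.$$
Thus $\rho\lesssim1$, and every $J_j\lesssim0$. By (8), $x_j\gtrsim\rho^2/\alpha_j^2$ for all $j$. Summing gives $s_3/M\gtrsim(14+\delta)\rho^2$, contrary to (7).

Hence $s_2<s_3$, and $s_2\le(1.05+4+9)M+1\le14.1M$.

**Step 4: the worse arm gives $s_2\ge14.9M$.** Let $\alpha_1=1+\delta$, and suppose $s_2<s_3$. In round $s_2$, with $\rho=\rho_{s_2}$,
$$(\rho-1)/3\lesssim J_3\le J_2\approx(\rho-1)/2.$$
Thus $\rho\gtrsim1$, and (9) gives $x_1\lesssim\rho^2/(1+\delta)^2$. Since $x_2+x_3\le13$, we get $s_2/M\lesssim(14-\delta)\rho^2$, contrary to (7).

Hence $s_3<s_2$. By Step 2, $x_3\ge10-o(1)$ in round $s_2$. It follows that $s_2\ge(14-o(1))M$, so $\rho_{s_2}\ge1-o(1)$. Then (9) gives $x_1\ge1-o(1)$, and therefore $s_2\ge(15-o(1))M$.

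**Step 5: the gain.** We have $\rho_{14.9M}-\rho_{14.1M}=\Omega(1/\ln M)$. On $[0.7,1.04]$ the derivative of $\Phi$ is bounded below by a positive constant, while the choice of $\alpha_1$ changes $\Phi$ by only $O(\delta)$. By (9), the worse arm receives $\Omega(M/\ln M)$ more selections.

With either arm, the revenue is within $O(\beta M)$ of the number of selections. The excluded event changes expected revenues by $O(M^{9/10}\ln M)$. So the worse arm earns $\Omega(T/\ln T)$ more in expectation.

**Step 6: no strategy is dominant.** A strategy consisting of copies of the better arm has the same reward sequence as that arm alone. By Step 5 it is not dominant.

Every other strategy plays the worse arm with positive probability. Let both rivals now register only their arm of mean $0$. They are selected alternately, so the leading rival's index depends only on $t$ and their total count. The two-agent argument of Appendix C.1 then applies, under either tie rule. By (6), the better arm alone does strictly better, so these strategies are not dominant either. ∎
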